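# Kernels with Zeros: When Is Smoothness Necessary for Efficient Density Evaluation?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Backurs, Charikar, Indyk and Siminelakis showed that high-dimensional kernel densities can be estimated quickly, with relative error, if the kernel is *smooth*, meaning that it varies at most polynomially with the distance. A smooth kernel cannot vanish at a positive distance. We ask whether zeros are a real obstacle, and find that the answer depends on the norm.**

**Assuming SETH, we classify all piecewise monotone radial kernels with regular behavior at their breakpoints, over every $\ell_p$ norm and every Schatten norm. Each kernel either admits near-linear preprocessing with query time polynomial in the dimension and bit length, or needs $n^{2-o(1)}$ time for $n$ queries. For $\ell_p$ with $p<\infty$, and for Schatten norms of even order, the easy kernels are the smooth ones multiplied by finitely many factors $|r-a|^\alpha$. For $\ell_\infty$ they are those that never decay faster than polynomially. For every other Schatten norm, including the nuclear norm, they are exactly the smooth kernels.**

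**We also settle a family with infinitely many zeros. In particular, the Fejér kernel is easy over $\ell_1$ and hard over $\ell_2$.**

***Keywords*—Kernel density, Dichotomy theorems, Fine-grained complexity, Schatten norms.**

## I. Introduction

A norm and a *profile* $f:(0,\infty)\to[0,\infty)$ define the kernel $k(x,y)=f(\|x-y\|)$. The density of an $n$-point dataset $P$ at a query $x\notin P$ is

$$\mathrm{KDF}_P(x):=\frac1n\sum_{y\in P}k(x,y).$$

We consider two tasks. The first is to build a data structure that estimates $\mathrm{KDF}_P(x)$. The second is to estimate the *all-pairs mean*, the average of $\mathrm{KDF}_P(x)$ over $n$ given queries.

Backurs, Charikar, Indyk and Siminelakis [1] solved both tasks efficiently for smooth kernels. Their method extends to other norms through embeddings. In contrast, the Gaussian kernel needs nearly quadratic time under the Strong Exponential Time Hypothesis (SETH) [2]. This suggests that tractability is governed by the rate of decay, and that the norm hardly matters.

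However, smoothness excludes more than fast decay. It also excludes the spring energy $(1-r)^2$, the magnitude $|r^{-12}-r^{-6}|$ of the Lennard-Jones potential, and the Fejér kernel $(\sin(\pi r)/r)^2$, because they vanish at $r=1$. For such a kernel, one point off the unit sphere around the query can outweigh all the points near that sphere. An embedding with even slight distortion loses this information. So we ask: *Can a kernel with zeros be evaluated efficiently, and does the answer depend on the norm?*

### A. Our results

We study the norms $\ell_p$ and the Schatten norms $S_p$ (the $\ell_p$ norm of the singular values), for $1\le p\le\infty$. A point has $d$ coordinates or matrix entries. Each is a multiple of $2^{-B}$ of magnitude at most $2^B$, and $B\ge\log_2(nd)$. To *estimate* $\mu$ means to return $\mu\pm(\epsilon\mu+2^{-B})$ with probability at least $2/3$. Thus relative error at density $\mu$ costs a factor polylogarithmic in $1/(\epsilon\mu)$.

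**Definition 1.** *A profile is* easy *over a norm if $\mathrm{KDF}_P(x)$ can be estimated in time $\mathrm{poly}(d,B)/\epsilon^2$ after $n\cdot\mathrm{poly}(d,B)$ preprocessing. It is* hard *if SETH implies that, for every $\eta>0$, the all-pairs mean cannot be estimated with $\epsilon=1/2$ in time $n^{2-\eta}\mathrm{poly}(d,B)$.*

Three classes of profiles appear. The first is that of [1].

**Definition 2.** *A profile $f$ is*

- smooth *if $f>0$ and, for some $L,t$, we have $f(r)/f(r')\le L\max(r/r',r'/r)^t$ for all $r,r'$;*
- notched *if $f(r)=h(r)\prod_{i=1}^m|r-a_i|^{\alpha_i}$, where $h$ is smooth, $m\ge0$, the $a_i>0$ are distinct, and the $\alpha_i>0$ are real;*
- slowly decaying *if, for some $L,t$, we have $f(r')\ge L^{-1}(r/r')^tf(r)$ for all $r\le r'$.*

Our lower bounds need a regularity assumption.

**Definition 3** (Tame profile)**.** *A profile $f\not\equiv0$ is* tame *if finitely many breakpoints cut $(0,\infty)$ into open pieces with the following properties. On each piece, $f$ is monotone and is either positive or identically zero. At a breakpoint where both one-sided limits are finite, $f$ equals one of them. Finally, each end of each piece has an* order*. Let $u$ be the distance to that end, with $u=1/r$ at infinity. The order is*

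- *$\alpha\in\mathbb R$ if $f=\Theta(u^\alpha)$ as $u\to0$;*
- *$+\infty$ if $f\le\exp(-\ln^{1+c}(1/u))$ for some $c>0$ and all small $u$;*
- *$-\infty$ if $f\ge\exp(\ln^{1+c}(1/u))$ for some $c>0$ and all small $u$.*

The Gaussian, exponential, $t$-Student, Epanechnikov and box kernels are tame. So is every nonzero continuous semialgebraic profile.

**Theorem 4.** *Associate a class of profiles with each norm as follows:*

*(a) for $\ell_p$ with $p<\infty$, and $S_p$ with $p$ an even integer, the notched profiles;*

*(b) for $\ell_\infty$, the slowly decaying profiles;*

*(c) for every other $S_p$, including $S_1$ and $S_\infty$, the smooth profiles.*

*Every profile in the class is easy over that norm. Every tame profile outside the class is hard over it.*

A profile that is both notched and slowly decaying has no zeros, so it is smooth. Hence smoothness is necessary for no single $\ell_p$ norm, yet every tame profile that is not smooth is hard over $\ell_2$ or over $\ell_\infty$. Among tame profiles, the definition of [1] identifies exactly those that are easy regardless of the norm.

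*Infinitely many zeros:* Theorem 4 treats all finite $p$ alike. Oscillating kernels tell them apart.

**Theorem 5.** *Let $1\le p<\infty$, let $\beta>0$, and let $h$ be smooth and non-increasing. The profile $h(r)\sin^2(\pi r^\beta)$ is easy over $\ell_p$ if $\beta/p$ is an integer, and hard otherwise.*

Table I. Examples.

| Profile | $\ell_1$ | $\ell_2$ | $\ell_\infty$ | $S_1$ |
|---|---|---|---|---|
| $1/(1+r^t)$ | easy | easy | easy | easy |
| $(1-r)^2$, $\ \lvert r^{-12}-r^{-6}\rvert$ | easy | easy | hard | hard |
| $\max(r-1,0)$, $\ e^r$ | hard | hard | easy | hard |
| $e^{-r^2}$, $\ \max(1-r^2,0)$ | hard | hard | hard | hard |
| $(\sin(\pi r)/r)^2$ | easy | hard | hard | hard |

*The cost of a zero:* For smooth Euclidean kernels, the query time of [1] is linear in $d$. Our polynomials have a degree that depends on the profile, and we have not optimized it. Some dependence is unavoidable.

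**Proposition 6.** *Over $\ell_2$, the profile $|r^2-1|^\alpha$ with $\alpha\ge2$ has query time $(dB)^{O(\alpha)}/\epsilon^2$. Under SETH there is $c>0$ such that, for all large $\alpha$, its all-pairs mean cannot be estimated in time $n^{3/2}d^{c\alpha}\mathrm{poly}(B)$.*

### B. Previous Work

*Classifications:* The closest work is by Alman, Chu, Schild and Song [3], who study Euclidean kernels. They characterize high-precision matrix-vector multiplication through approximation by polynomials. For spectral sparsification, which is a relative-error task like ours, they nearly characterize the tractable *decreasing* profiles by a form of smoothness. They expect other profiles to be considerably more complicated. Charikar, Kapralov and Waingarten [4] improved the dependence on $\epsilon$ in [1], for kernels that are smooth and positive definite.

*Kernels that vanish:* The kernel $|\langle x,y\rangle|$ is sparsified in [3]. Since $\|x-y\|_2^2-a$ is an inner product in dimension $d+2$, subspace embeddings [5] already handle the single Euclidean factor $|r^2-a|^\alpha$. In particular, the upper bound in Proposition 6 is not new, and a space lower bound of $d^{\Omega(\alpha)}$ for subspace sketches appears in [6]. These methods rely on low rank, which is lost under a decaying factor or a change to $\ell_1$. Indyk and Silwal [7] compute weighted sums of $\|x-y\|_p^p$ exactly for integer $p$, and prove that exact sums of $\ell_\infty$ distances are hard.

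*Streaming:* Our classification is similar in spirit to the zero-one law for frequency sums [8]. Even Schatten norms are also exceptional in streaming [9].

### C. Our Techniques

*Polynomial certificates:* By the subsampling method of [10], [11], it suffices to find the points that contribute a noticeable fraction of the sum. We find them by searching a binary tree in which each node reports the sum of a nonnegative polynomial of $\|x-y\|^p$. No polynomial of bounded degree approximates a general notched profile. We show that a weaker property suffices, and that one fixed polynomial per zero provides it (Lemma 12).

*Gadgets:* All lower bounds come from SETH, mostly through Orthogonal Vectors. For Schatten norms we use Barrington's theorem [12] to build a matrix whose spectrum depends only on whether two vectors are orthogonal. Distinguishing short cycles from long ones is a familiar source of streaming lower bounds [13], and branching programs were used in fine-grained reductions in [14]. For oscillating kernels, we find a progression along which a non-integer power takes prescribed values modulo one.

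### D. Outline of the paper

Section II collects tools. Section III gives the algorithms for Theorem 4, and Section IV gives the lower bounds for Theorem 4 and Proposition 6. Section V proves Theorem 5.

## II. Preliminaries

*Conventions:* The profile and $p$ are fixed, and hidden constants may depend on them. We assume that $p$, $\beta$, and the zeros and breakpoints can be computed to $b$ digits in time $\mathrm{poly}(b)$. We may take $B$ larger than any fixed constant.

Our algorithms count kernel evaluations, and arithmetic on their results, at unit cost. These occur only in Lemma 8, where relative precision $\epsilon/\mathrm{poly}(B)$ is enough. The lower bounds, and SETH, refer to ordinary randomized algorithms.

Let $\|z\|_\infty$ be the largest entry of $z$ in absolute value. All our norms satisfy $\|z\|_\infty\le\|z\|\le d\|z\|_\infty$.

### A. Geometric tools

We use Chan's shifted grids [15]. For each power of two $R\in(2^{-B},2^{B+2}]$ and each $i\in\{0,\dots,d\}$, take the grid of side $(d+1)R$ shifted by $iR(1,\dots,1)$. A *cell* is a cell of any of these $O(dB)$ grids. Put $\Delta=2d(d+1)$.

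**Lemma 7.** *Any two points $x\ne y$ share a cell in which every point $y'$ satisfies $\|x-y'\|\le\Delta\|x-y\|$.*

*Proof:* Choose $R$ with $R/2\le\|x-y\|_\infty<R$. In each coordinate, the hyperplanes of the $d+1$ grids are $R$ apart, and each belongs to one grid. So each coordinate separates $x$ from $y$ in at most one grid, and some grid does not separate them. Its cells have diameter at most $d(d+1)R$. ■

### B. From heavy points to estimates

Fix a query $x$ and a set $S\subseteq P$. Write $k_y=k(x,y)$, $F=\sum_{y\in S}k_y$ and $\nu=2^{-3B}$. Call $y\in S$ *$\Lambda$-heavy* if $k_y\ge\max(F/\Lambda,\nu)$.

A *finder* preprocesses $S$ in time $|S|\,\mathrm{poly}(d,B)$. Given $x$ and $\Lambda\ge1$, it returns a subset of $S$ in time $\Lambda\,\mathrm{poly}(d,B)$. With probability at least $1-2^{-B}$, this subset contains all $\Lambda$-heavy points.

**Lemma 8** (after [10], [11])**.** *A profile that has a finder is easy.*

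*Proof:* Let $J=\lceil\log_2n\rceil$ and $S_0=P$. Draw independent uniform signs $\sigma_{i,y}$ and put $S_{i+1}=\{y\in S_i:\sigma_{i,y}=1\}$. Build a finder for each $S_i$.

On a query, let $F_i=\sum_{y\in S_i}k_y$, and let $H_i$ be the output of the $i$-th finder with $\Lambda=(10J/\epsilon)^2$. Compute $Y_J=F_J$ directly, noting that $\mathbb E|S_J|\le1$. Then set

$$Y_i=2Y_{i+1}-\sum_{y\in H_i}\sigma_{i,y}k_y$$

and return $Y_0/n$.

For the analysis, add any missed heavy points to $H_i$. This changes the output with probability at most $B2^{-B}$. Since $2F_{i+1}-F_i=\sum_{y\in S_i}\sigma_{i,y}k_y$, we have

$$Y_0-F_0=\sum_{i<J}2^i\sum_{y\in S_i\setminus H_i}\sigma_{i,y}k_y .$$

Given $S_i$ and $H_i$, the signs in the inner sum are independent and uniform. Its second moment is therefore at most $F_i^2/\Lambda+n\nu^2$. Using $\mathbb EF_i=2^{-i}F_0$, we get

$$\frac1n\mathbb E|Y_0-F_0|\le\frac{JF_0}{n\sqrt\Lambda}+2\sqrt n\,\nu\le\frac{\epsilon\,\mathrm{KDF}_P(x)+2^{-B}}{10}.$$

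Markov's inequality finishes the proof. ■

### C. Best-first search

For each nonempty cell, place its points of $S$ at the leaves of a balanced binary tree. We identify a node with the set of points below it. Suppose that every node has a *score*, computed at query time.

*Best-first search with budget $N$* starts with a queue containing the root and repeats the following step up to $N$ times. It removes a node of highest score, outputs it if it is a leaf, and otherwise inserts its children.

**Lemma 9.** *Suppose that every node containing $y$ has score at least $\lambda$, and at most $N$ nodes have score at least $\lambda$. Then the search outputs $y$.*

*Proof:* Until $y$ is output, the queue holds a node containing $y$. So every node removed up to that time has score at least $\lambda$. ■

## III. Finding the Heavy Points

### A. Slowly decaying and smooth profiles

**Lemma 10.** *Slowly decaying profiles have a finder over $\ell_\infty$. Smooth profiles have a finder over all our norms.*

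*Proof:* Sort the points of each cell by each coordinate. For every cell containing $x$ and every coordinate, output the first and last $\lceil L\Delta^t\Lambda\rceil$ points.

Let $k_y>0$ and $k_y\ge F/\Lambda$, and take the cell from Lemma 7. Put $r=\|x-y\|_\infty$. By symmetry, assume that $y_c-x_c=r$ for some coordinate $c$. Every $y'$ in the cell with $y'_c\ge y_c$ is at distance between $r$ and $\Delta r$ from $x$, so $k_{y'}\ge k_y/(L\Delta^t)$. There are at most $L\Delta^t\Lambda$ such points. Hence $y$ is output.

If $f$ is smooth, then $f(\|z\|)$ and $f(\|z\|_\infty)$ are within a factor $Ld^t$. It suffices to run the same procedure with $L^2d^{2t}\Lambda$ in place of $\Lambda$. ■

### B. Power sums

For the rest of this section the norm is one of those in Theorem 4(a). Write $s(x,y)=\|x-y\|^p$. The next lemma extends the exact sums of [7], using the dyadic expansions familiar from multipole methods [16].

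**Lemma 11.** *Let $\omega=2^{-CB}$ for a constant $C$. There is a rational-valued function $\tilde s$ with $|\tilde s-s|\le\omega$ and the following property. For constant $j$, any set $V$ with weights $\xi_y\in\{-1,0,1\}$ can be preprocessed in time $|V|\,\mathrm{poly}(d,B)$ so that $\sum_{y\in V}\xi_y\tilde s(x,y)^j$ is computed exactly in time $\mathrm{poly}(d,B)$.*

*Proof:* For $S_p$ with $p$ even, $s=\mathrm{tr}\big(((x-y)^\top(x-y))^{p/2}\big)$ is a polynomial of degree $p$. Take $\tilde s=s$, and store the weighted sums of all monomials in $y$ of degree at most $pj$.

For $\ell_p$, consider each interval $[2^e,2^{e+1})$ with $-B\le e\le B+1$. The Taylor series of $z^p$ around its midpoint has error $2^{O(B)}3^{-q}$ there after $q$ terms. Truncating and rounding, and extending evenly with $\varphi(0)=0$, gives a function $\varphi$ within $\omega/d$ of $|z|^p$ on all coordinate differences. It consists of $O(B)$ rational polynomial pieces of degree $O(B)$. Put $\tilde s(x,y)=\sum_c\varphi(x_c-y_c)$.

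Expand $\tilde s^j$ into $d^j$ products $\varphi(x_{c_1}-y_{c_1})\cdots\varphi(x_{c_j}-y_{c_j})$. Choosing a piece for each factor confines $(y_{c_1},\dots,y_{c_j})$ to a box that depends on $x$. On this box the product is a polynomial in those coordinates, with $O(B)^j$ monomials. For each tuple of coordinates and each monomial, store a $j$-dimensional range tree [17] that returns the weighted sum of the monomial over a box. A query uses $\mathrm{poly}(d,B)$ such sums. ■

### C. Polynomial certificates

Let $f$ be notched with $m\ge1$. Put $g(s)=f(s^{1/p})$ and $z_i=a_i^p$. Since $|r-a_i|(1+r^p)/|r^p-z_i|=\Theta(1+r)$, we can write

$$g(s)=h_1(s)\prod_{i=1}^m\psi_i(s)^{\alpha_i},\qquad \psi_i(s)=\frac{|s-z_i|}{1+s},\tag{1}$$

where $h_1$ is smooth, say with parameters $L,t$.

Let $A=\max(t,\alpha_1,\dots,\alpha_m)$. Let $e_i$ be the least even integer with $e_i\ge\alpha_i$, and $E_i$ the least even integer with $E_i\ge Ae_i/\alpha_i$. Define the nonnegative polynomials

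$$M_i(s)=(s-z_i)^{e_i}\Big(s\prod_{j\ne i}(s-z_j)\Big)^{E_i}.$$

**Lemma 12.** *Let $g(s_*)>0$, let $z_i$ be a zero nearest to $s_*$, and let $Q\ge2$. For all $0<s\le Qs_*$,*

$$\min\Big(1,\frac{M_i(s)}{M_i(s_*)}\Big)\le Q^{O(1)}\,\frac{g(s)}{g(s_*)}.$$

*The hidden constant is uniform under small perturbations of the zeros.*

*Proof:* Put $\rho_0=s/s_*$ and $\rho_j=\psi_j(s)/\psi_j(s_*)$ for $1\le j\le m$. Let

$$X=\prod_{0\le j\le m,\ j\ne i}\min(1,\rho_j),\qquad Z=X^A\rho_i^{\alpha_i}.$$

Since $\rho_0\le Q$, smoothness gives $h_1(s)/h_1(s_*)\ge L^{-1}Q^{-t}\min(1,\rho_0)^t$. Hence

$$g(s)/g(s_*)\ge L^{-1}Q^{-t}Z.\tag{2}$$

For $j\notin\{0,i\}$, the point $s_*$ is at least $|z_i-z_j|/2$ away from $z_j$. So $\psi_j(s_*)=\Omega(1)$, and $\rho_j=O(1)$ because $\psi_j$ is bounded. Also, $|s-z_j|/|s_*-z_j|\le Q\rho_j$ for every $j\ge1$. Therefore

$$\frac{M_i(s)}{M_i(s_*)}\le Q^{O(1)}\rho_i^{e_i}X^{E_i}\le Q^{O(1)}Z^{e_i/\alpha_i},$$

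where the last step uses $X\le1$ and the choice of $E_i$. Since $e_i/\alpha_i\ge1$, we have $\min(1,Z^{e_i/\alpha_i})\le Z$. Now apply (2). ■

### D. Proof of the upper bounds in Theorem 4

By Lemmas 8 and 10, it remains to give a finder for notched profiles with $m\ge1$.

*Rounding:* Take $\tilde s$ from Lemma 11 and write $\tilde s_y=\tilde s(x,y)$. Round each $z_i$ to a rational within $\omega$. Let $\tilde g$ be given by (1) with the rounded zeros, and define the $M_i$ with the rounded zeros as well.

All values of $s$ lie in $[2^{-O(B)},2^{O(B)}]$. So for $C$ large, $\tilde s$ is within a factor two of $s$. Moreover $h_1\le2^{O(B)}$ on this range, and the roundings change each bounded function $\psi_i$ by $O(\omega)$. For $C$ large enough, it follows that

$$\tilde g(\tilde s_y)\le O(k_y)+\frac{\nu}{2n},\qquad k_y\le O(\tilde g(\tilde s_y))+\frac{\nu}{2n}.$$

Consequently every $\Lambda$-heavy point $y$ satisfies

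$$0<\sum_{y'\in S}\tilde g(\tilde s_{y'})\le O(\Lambda)\,\tilde g(\tilde s_y).\tag{3}$$

*The finder:* Store the structures of Lemma 11 at every node of every cell's tree. Each point lies in $O(dB^2)$ nodes. For each cell containing $x$ and each $i\le m$, run best-first search with budget $\Lambda\,\mathrm{poly}(d,B)$ and

$$\mathrm{score}(V)=\sum_{y\in V}M_i(\tilde s_y).$$

The scores are computed exactly, since $M_i$ has constant degree.

*Correctness:* Let $y$ be $\Lambda$-heavy. Consider its cell from Lemma 7 and the index $i$ of a rounded zero nearest to $\tilde s_y$. Put $\lambda=M_i(\tilde s_y)>0$. Every node containing $y$ has score at least $\lambda$.

A node $V$ with score at least $\lambda$ has $\sum_{y'\in V}\min(1,M_i(\tilde s_{y'})/\lambda)\ge1$. Nodes of equal depth are disjoint, so the number of such nodes at any one depth is at most

$$\sum_{y'\text{ in the cell}}\min\Big(1,\frac{M_i(\tilde s_{y'})}{\lambda}\Big)\le\mathrm{poly}(d)\sum_{y'\in S}\frac{\tilde g(\tilde s_{y'})}{\tilde g(\tilde s_y)}\le\mathrm{poly}(d)\,\Lambda.$$

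Here we used Lemma 12 with $Q=4\Delta^p$, and then (3). There are $O(B)$ depths, so Lemma 9 shows that $y$ is found. ■

For $|r^2-1|^\alpha$ over $\ell_2$ with $\alpha\ge2$, the numbers $A,e_1,E_1$ are all $O(\alpha)$. This gives the upper bound in Proposition 6.

## IV. Lower Bounds

### A. Gadgets

Let $D=\lceil\log_2^2n\rceil$. Orthogonal Vectors asks whether two sets of $n$ vectors in $\{0,1\}^D$ contain a pair $u,v$, one from each set, with $\langle u,v\rangle=0$. Under SETH it has no $n^{2-\eta}$-time algorithm for any $\eta>0$ [18].

A *gadget* is a pair of maps $u\mapsto x(u)$ and $v\mapsto y(v)$, computable in time $\mathrm{poly}(D)$ and with $d,B=\mathrm{poly}(D)$. We require $\|x(u)-y(v)\|$ to be positive and to depend only on $j=\langle u,v\rangle$. Let $\kappa_j$ be the corresponding kernel value. The gadget is *good* if

$$\kappa_0\ge2^D\big(\max_{j\ge1}\kappa_j+2^{-B}\big).$$

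**Lemma 13.** *Suppose that, for all large $D$, we can list in time $\mathrm{poly}(D)$ a collection of gadgets of which at least one is good. Then the profile is hard.*

*Proof:* Take an algorithm for the all-pairs mean, and amplify its success probability. For each gadget, run it on single pairs to get estimates $\hat\kappa_j\ge0$. Put $\mu=\max_{j\ge1}\hat\kappa_j+2^{-B}$.

A good gadget satisfies $\hat\kappa_0\ge n^3\mu$. Choose any gadget that does. It has $\kappa_0\ge n^3\mu/2$, and $\kappa_j\le2\mu$ for $j\ge1$. Apply it to the input vectors. The all-pairs mean is at least $n\mu/2$ if there is an orthogonal pair, and at most $2\mu$ otherwise. One more estimate distinguishes these cases. ■

**Lemma 14.** *Let $p<\infty$, $b=\mathrm{poly}(D)$, $a\le2^b$ and $2^{-b}\le|\delta|\le a/(2D)$. There is a gadget over $\ell_p$ with $\|x(u)-y(v)\|_p^p=a+\delta\langle u,v\rangle\pm2^{-b}$.*

*Proof:* If $\delta<0$, encode $u_i$ as $(u_i,1-u_i,0)$ and $v_i$ as $(v_i,0,1-v_i)$. Their Hamming distance is $2-2u_iv_i$. If $\delta>0$, use $(1-u_i,u_i,0)$ and $(1,1-v_i,v_i)$, whose Hamming distance is $1+2u_iv_i$.

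Scale by $(|\delta|/2)^{1/p}$. For orthogonal vectors, the $p$-th power of the distance is now a fixed number that is at most $a/2$. One more coordinate raises it to $a$. Round this coordinate and the scale factor to $\mathrm{poly}(D)$ bits. ■

### B. Cliffs

Let $g(s)=f(s^{1/p})$. A pair $(a,\delta)$ as in Lemma 14 is a *cliff* if

$$g(s)\ge2^D(g(s')+2^{-b})$$

whenever $s$ is within $2^{-b}$ of $a$ and $s'$ is within $2^{-b}$ of one of $a+\delta,\dots,a+D\delta$. A cliff yields a good gadget over $\ell_p$.

**Lemma 15.** *Let $f$ be tame. In each of the following cases we can list $\mathrm{poly}(D)$ pairs, one of which is a cliff.*

*(C1) The two orders at some breakpoint differ. Here $\delta>0$ if the order on the right is the larger one.*

*(C2) A positive piece has an end of infinite order. Here $\delta>0$ if $f$ is non-increasing on that piece.*

*(C3) The order on the right of some breakpoint is finite and negative. Here $\delta>0$.*

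*Proof:* The function $g$ is tame and falls in the same cases as $f$. Below, $K$ is a large constant, $u_0>0$ is a small constant, and $b$ is a sufficiently large polynomial in $D$.

(C1) Let $z$ be the breakpoint of $g$. Assume that the order on the right is larger; the other case is symmetric. There are reals $\alpha<\alpha'$ with $g(z-u)=\Omega(u^\alpha)$ and $g(z+u)=O(u^{\alpha'})$. Take $w=2^{-KD}$, $a=z-w$ and $\delta=2w$. Then $g(s)=\Omega(w^\alpha)$ and $g(s')\le\mathrm{poly}(D)\,w^{\alpha'}$.

(C2) Use the coordinate $u$ of Definition 3 at this end of $g$. Let $s_i$ be the point with coordinate $u_i=u_0(1-\frac1{30D})^i$, for $0\le i\le I=D^K$. Infinite order gives $|\ln g(s_I)|\ge(I/(30D))^{1+c}$, which exceeds $2DI$ when $K$ is large. So $g$ changes by a factor of at least $2^{D+1}$ between some $s_i$ and $s_{i+1}$. For the first such $i$, the larger of the two values is at least $g(s_0)2^{-(D+1)I}=2^{-\mathrm{poly}(D)}$.

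Put $w=|s_i-s_{i+1}|$. Place $a$ outside this interval, at distance $w$ from the endpoint with the larger value. Let $\delta=\pm3w$ point from $a$ towards the interval. Then $a+\delta,\dots,a+D\delta$ lie at least $w$ beyond the other endpoint. We have $w=u_i/(30D)$ at a finite end, and $w=s_i/(30D-1)$ at infinity. So all these points stay in the piece, and $|\delta|\le a/(2D)$. By monotonicity, $(a,\delta)$ is a cliff. We list the pairs for all $i<I$.

(C3) Let $z$ be the breakpoint of $g$ and $\alpha<0$ the order. Take $a=z+2^{-KD}$ and $\delta=u_0/D$. Then $g(s)=\Omega(2^{|\alpha|KD})$ and $g(s')\le\mathrm{poly}(D)$. ■

### C. Proof of hardness in Theorem 4(a) and (b)

*Part (a):* Diagonal matrices embed $\ell_p$ in $S_p$, so it suffices to treat $\ell_p$. By Lemmas 13–15, each of (C1)–(C3) makes $f$ hard. Suppose that none holds.

A zero piece next to a positive piece would give (C1) or (C2), so every piece is positive. All orders are finite. The two orders at each breakpoint $a_i$ agree, and their common value $\alpha_i$ is nonnegative.

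Divide $f$ by the factors $|r-a_i|^{\alpha_i}$ with $\alpha_i>0$, and give the quotient the value $1$ at their zeros. The quotient is bounded above and away from zero on compact subsets of $(0,\infty)$. It is within constant factors of a power of $r$ near $0$ and near $\infty$. So it is smooth, and $f$ is notched. ■

*Part (b):* For $r_0<r_1\le2r_0$, take $x(u)=(r_1u/2,\ r_0)$ and $y(v)=(-r_1v/2,\ 0)$. This standard gadget (see [7]) has $\ell_\infty$ distance $r_0$ on orthogonal pairs and $r_1$ on all others. After rounding, it turns any cliff with $p=1$ and $\delta>0$ into a good gadget.

It also shows that $f$ is hard if the order on the left of a breakpoint $a$ is finite and positive. In that case take $r_0=a-u_0$ and $r_1=a-2^{-KD}$. This argument is local, so it also applies to the Fejér kernel.

Suppose that no such breakpoint exists, and that none of the cases of Lemma 15 with $\delta>0$ holds. Consider a positive piece whose right end is a breakpoint. Its order there is at most $0$, since we have excluded both finite positive order and, by (C2), order $+\infty$. By (C1), the order on the right of the breakpoint is no larger. So the next piece is positive. By (C2) and (C3), that order is also nonnegative. Thus both orders are $0$.

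Let $a\ge0$ be the left end of the first positive piece. Then $f$ vanishes on $(0,a)$, and is bounded above and away from zero on compact subsets of $(a,\infty)$. On the first positive piece, either $f$ is non-decreasing, or it has finite order at $a$; in the latter case the order is $0$ if $a>0$. On the last piece, either $f$ is non-decreasing, or it has finite order at infinity.

So the inequality defining slow decay holds near $a$, on compact intervals, and near infinity. Chaining these three inequalities shows that $f$ is slowly decaying. ■

### D. Proof of hardness in Theorem 4(c)

**Lemma 16.** *Let $1\le p<\infty$ not be an even integer. There is a gadget over $S_p$, with integer entries, whose distance is $\rho_0$ on orthogonal pairs and $\rho_1$ on all others. Here $|\rho_0/\rho_1-1|=\Theta(N^{-p-1})$ for some $N$ with $D\le N\le\mathrm{poly}(D)$.*

*Proof:* Orthogonality is computed by a Boolean formula of depth $O(\log D)$. Barrington's theorem [12] gives, in polynomial time, a sequence $\pi_1,\dots,\pi_N$ of permutations of $\{1,\dots,5\}$, each determined by one bit of $u$ or of $v$. Their product is a 5-cycle if $\langle u,v\rangle=0$, and the identity otherwise. Pad with identities so that $N\ge\max(D,p)$.

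Let $U$ be the matrix of the permutation $(i,c)\mapsto(i+1,\pi_i(c))$ of $\mathbb Z_N\times\{1,\dots,5\}$. Grouping its blocks by the vector they read gives $U=U'(u)+U''(v)$. Set

$$x(u)=I-U'(u),\qquad y(v)=U''(v),$$

so that $x(u)-y(v)=I-U$.

For an orthogonal pair, $U$ is one cycle of length $5N$. For any other pair it consists of five cycles of length $N$. The matrix $I-U$ is normal, so

$$\rho_0^p=T(5N),\qquad\rho_1^p=5T(N),\qquad\text{where }T(N)=\sum_{\zeta^N=1}|1-\zeta|^p.$$

Both quantities are $\Theta(N)$.

The Fourier coefficients of $|1-e^{i\theta}|^p$ are given by the classical formula

$$c_k=c_{-k}=\frac{(-1)^k\,\Gamma(p+1)}{\Gamma(p/2+k+1)\,\Gamma(p/2-k+1)}.$$

For $k>p/2$, the reflection formula turns this into

$$c_k=-\frac{\Gamma(p+1)\sin(\pi p/2)}{\pi}\cdot\frac{\Gamma(k-p/2)}{\Gamma(k+p/2+1)}.$$

Since $p$ is not even, these coefficients share one sign and have magnitude $\Theta(k^{-p-1})$. Summing the Fourier series over the roots of unity gives $T(N)=N\sum_{k\in\mathbb Z}c_{kN}$. Hence

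$$|5T(N)-T(5N)|=10N\sum_{k\ge1,\ 5\nmid k}|c_{kN}|=\Theta(N^{-p}).\qquad■$$

Now let $f$ be tame and not smooth. Matrices supported on one row embed $\ell_2$ in every $S_p$. So if $f$ is not notched, it is hard by part (a).

Otherwise $f$ has a zero $a$ of finite order. For $p=\infty$, diagonal matrices and part (b) apply, since $f$ is not slowly decaying. For $p<\infty$, scale the gadget of Lemma 16 by $a/\rho_1$, rounded to $B=D^2$ bits. Non-orthogonal pairs are then at distance $a\pm2^{-B}\mathrm{poly}(D)$, so $\kappa_j\le2^{-\Omega(D^2)}$ for $j\ge1$. The distance of orthogonal pairs differs from $a$ by $\Theta(N^{-p-1})$, so $\kappa_0\ge1/\mathrm{poly}(D)$. The gadget is good, which completes the proof of Theorem 4. ■

### E. Proof of the lower bound in Proposition 6

Rubinstein [19] showed that, under SETH, there is $\zeta\in(0,1]$ such that $(1+\zeta)$-approximate bichromatic closest pair in $\{0,1\}^{O(\log n)}$ needs time $\Omega(n^{7/4})$. Equal pairs are easy to detect. So it suffices to distinguish, for each integer $1\le q\le O(\log n)$, minimum distance at most $q$ from minimum distance at least $(1+\zeta)q$. We amplify this gap, in the spirit of [20].

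Let $\eta=3/(\alpha\zeta)$. Choose $T=\Theta(n^{3\eta})$ with $2T$ a power of four. Define a hash function by keeping each coordinate independently with probability $1-n^{-\eta/q}$, and sending each resulting pattern to a random one of $T$ buckets. Vectors at distance $q'$ collide with probability between $n^{-\eta q'/q}$ and $n^{-\eta q'/q}+1/T$.

Concatenate the bucket indicators of $T$ independent hash functions, and scale by $(2T)^{-1/2}$. The dimension is $d=T^2$. A pair that collides in a fraction $\phi$ of the hash functions has squared distance $1-\phi$, and hence kernel value $\phi^\alpha$.

By Chernoff bounds, with high probability all close pairs have $\phi\ge n^{-\eta}/2$, and all far pairs have $\phi\le4n^{-\eta(1+\zeta)}$. The kernel values differ by a factor $\Omega(n^3)$, so the all-pairs mean decides the instance, with $B=O(\log n)$.

Since $d=O(n^{18/(\alpha\zeta)})$, the choice $c=\zeta/100$ gives $n^{3/2}d^{c\alpha}=O(n^{1.68})$. For large $\alpha$ the reduction itself is faster than this. This contradicts Rubinstein's bound. ■

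## V. Infinitely Many Zeros

We now prove Theorem 5. Put $\gamma=\beta/p$, so that $r^\beta=s^\gamma$. Let $[\theta]$ be the distance from $\theta$ to the nearest integer. Then $\sin^2(\pi\theta)=\Theta([\theta]^2)$.

### A. The algorithm for integer $\gamma$

We build a finder from a random-sign sketch [21], read modulo one. Take $\tilde s$ from Lemma 11, and put $\theta_y=\tilde s(x,y)^\gamma$ and $w_y=[\theta_y]^2$.

Let $y$ be $\Lambda$-heavy, at distance $r$ from $x$, and take its cell from Lemma 7. Throughout this cell the factor $h$ is at least $h(\Delta r)\ge h(r)/(L\Delta^t)$. Also, $\sin^2(\pi r^\beta)\ge\nu/h(r)\ge2^{-O(B)}$. Replacing $s$ by $\tilde s$ changes every phase by at most $2^{O(B)}\omega$. So for $\omega$ small enough,

$$0<\sum_{y'\text{ in the cell}}w_{y'}\le O(\Delta^t\Lambda)\,w_y.\tag{4}$$

During preprocessing, draw $\Theta(B)$ independent weight vectors $\xi$. In each, every $\xi_y$ is the difference of two fresh random bits. Define

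$$\mathrm{score}(V)=\max_\xi\Big[\sum_{y'\in V}\xi_{y'}\theta_{y'}\Big]^2.$$

Since $\gamma$ is an integer, Lemma 11 computes this exactly.

Flipping one of the bits of $\xi_{y'}$ changes the sum by $\pm\theta_{y'}$. So for each $\xi$, the sum is at distance at least $[\theta_{y'}]/2$ from the integers with probability at least $1/2$. In the other direction, replace each $\theta_{y'}$ by its representative in $[-1/2,1/2]$ and apply Hoeffding's inequality. There are $2^{O(B)}$ nodes, so with probability $1-2^{-B}$ all of them satisfy

$$\frac14\max_{y'\in V}w_{y'}\le\mathrm{score}(V)\le O(B)\sum_{y'\in V}w_{y'}.$$

Every node containing $y$ then has score at least $w_y/4$. By (4), only $O(B\Delta^t\Lambda)$ nodes at each depth have such a score. By Lemma 9, best-first search with budget $O(B^2\Delta^t\Lambda)$ in each cell containing $x$ is a finder. Lemma 8 completes the proof. ■

### B. Hardness for non-integer $\gamma$

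**Lemma 17.** *Let $\gamma>0$ not be an integer. For large $D$, we can compute in time $\mathrm{poly}(D)$ numbers $1\le a\le2^{O(D^3)}$ and $\delta=a\cdot2^{-\Theta(D^2)}$ with the following property. Up to an error of $2^{-D^2/2}$, the number $a^\gamma$ is congruent to $1/2$ modulo one, and $(a+j\delta)^\gamma$ is an integer for $j=1,\dots,D$.*

*Proof:* Define $\theta_0,\dots,\theta_D$ by

$$\sum_{k=0}^D\theta_kj^k=\frac12\prod_{i=1}^D\Big(1-\frac ji\Big).$$

This polynomial equals $1/2$ at $j=0$ and vanishes at $j=1,\dots,D$.

Let $c_k=\binom\gamma k$. Since $\gamma$ is not an integer, $|c_k|=\Theta((k+1)^{-\gamma-1})$. For a real $W\ge2^{D^2}$, put $a=W^{(2D+1)/\gamma}$ and $\delta=a/W^2$. For $0\le j\le D$, the binomial series gives

$$(a+j\delta)^\gamma=\sum_{k=0}^D\tau_k(W)\,j^k+O\Big(\frac{D^{D+1}}W\Big),\qquad\tau_k(W)=c_kW^{2(D-k)+1}.\tag{5}$$

Start with $W=2^{D^2}$. For $k=D,D-1,\dots,0$ in turn, increase $W$ until $\tau_k(W)\equiv\theta_k\pmod1$. Each step is a root extraction, which we carry out to $\mathrm{poly}(D)$ bits. It moves $\tau_k$ by at most $1$, and so moves $W$ by at most $\mathrm{poly}(D)$.

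For $l>k$ we have $|\tau_l'(W)|\le\mathrm{poly}(D)\,W^{-2}|\tau_k'(W)|$. So step $k$ disturbs each coefficient fixed earlier by at most $\mathrm{poly}(D)/W^2$. At the end, every $\tau_k$ is within $\mathrm{poly}(D)/W^2$ of $\theta_k$ modulo one. The powers $j^k$ are integers of size at most $D^D$, so (5) proves the claim. ■

Apply Lemma 14 to this pair $(a,\delta)$, with $b$ and $B$ sufficiently large polynomials in $D$. All distances in the gadget are within a constant factor of each other. So the factor $h$ is $\Theta(h_0)$ on all of them, for some $h_0\ge2^{-O(D^3)}$.

It follows that $\kappa_0=\Omega(h_0)$ and $\kappa_j=O(2^{-D^2}h_0)$ for $j\ge1$. The gadget is good, and Lemma 13 completes the proof of Theorem 5. ■
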